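# How Close Can We Get to the Strongest Enemy? The Constant 2/π for Evasion Attacks under Quadratic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Surviving an attack shows that an agent is robust only if the attack is known to be nearly the strongest. We give such a guarantee for a class of reinforcement learning (RL) and control problems with arbitrarily large state spaces. The attacker has an $\ell_p$ budget, $p\ge2$, on each of $H$ observations of dimension $d$. The randomness of the episode is exogenous, is revealed to the attacker as it unfolds, and can be simulated. The victim's loss lies in $[0,1]$ and is a nonnegative quadratic function of the perturbations, with arbitrary random coefficients.

Under these assumptions, our attack inflicts at least $2/\pi$ times the expected loss caused by the strongest adaptive attacker, minus $\eta$, in time $\exp(O(\eta^{-2}\log^4(Hd/\eta)))$. The victim may have memory, and the noise may be arbitrarily dependent over time. A known hardness theorem implies that the constant $2/\pi$ is optimal, unless NP has randomized quasi-polynomial algorithms. The attack solves a semidefinite program on an exponentially large scenario tree. It lets the solution look at the future, charges it for the information used, and then removes the look-ahead online.

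## 1 Introduction

Small perturbations of its observations can ruin a trained RL agent (Huang et al., 2017; Pattanaik et al., 2018). The strongest such attack solves a Markov decision process (MDP) (Zhang et al., 2020; 2021). Sun et al. (2022) reduce the action space of that MDP with PA-AD, in which a *director* plans and an *actor* turns each instruction into a perturbation. They prove that an optimal director yields an optimal attack, and they note that training need not find one. A learned attack therefore bounds the worst case from one side only. This leaves the following question.

**In a state space too large to enumerate, what fraction of the strongest adversary's damage can an efficient attacker guarantee?**

The first obstacle is that perturbations at different times interact. An attack that is optimal for each step separately can achieve only an $O(1/H)$ fraction of the optimum, even for a quadratic loss (Proposition 13).

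The second obstacle is that the strongest adversary reacts to what happens. It solves a nonconvex problem with one decision for every possible history. Sparse sampling avoids enumerating states, but its cost is exponential in $H$ (Kearns et al., 2002). A semidefinite relaxation restores convexity, but it still has variables for every history, and its constraint couples all time steps.

We answer the question for quadratic losses, up to an additive error and with "efficient" meaning quasi-polynomial time. Our attack is called **Gram Adversarial Actor Director (GA-AD)**. Its director chooses a vector for each coordinate of the current observation, and the inner products of these vectors prescribe correlations between perturbations. Its actor rounds the vectors using one random hyperplane for the whole episode.

**Summary of Contributions.** Throughout, $p\ge2$ and the randomness is exogenous, observed and simulable.

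**(1)** For quadratic losses in $[0,1]$, GA-AD achieves $2/\pi$ of the optimal adaptive attack, up to any fixed additive error, in quasi-polynomial time (Theorem 9). This bounds the victim's worst-case loss from both sides.

**(2)** We introduce a matrix-entropy measure of look-ahead. Mirror ascent optimizes the penalized relaxation in polylogarithmically many rounds at fixed accuracy, and any solution can be made causal at a cost covered by the penalty (Theorems 7 and 8).

**(3)** The constant is optimal under a standard complexity assumption, even when the victim has a single scalar action (Theorem 10).

**(4)** The guarantee holds at every attack radius for linear systems with bounded loss. It holds to leading order in the radius for smooth nonlinear systems and recurrent victims whose unattacked loss is zero (Corollaries 11 and 12).

## 2 Preliminaries and Notations

**The Victim and Its Environment.** An episode has $H$ steps. Its randomness is a process $\xi=(\xi_1,\dots,\xi_{H+1})$ with values in standard Borel spaces. This includes the initial state, the transition noise and the victim's own sampling noise. The law of $\xi$ is arbitrary but *exogenous*, meaning that the attack does not change it.

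At step $t$, a perturbation $\delta_t\in\mathbb R^d$ is added to the victim's observation. The victim is fixed and may have memory. Its loss over the episode is therefore a function $\ell(\xi,\delta)$, where $\delta=(\delta_1,\dots,\delta_H)$. The states visited do depend on the attack.

**Evasion Attacker.** Fix $p\in[2,\infty]$ and a budget $\epsilon>0$.

**Definition 1 (Admissible Attacks).** An admissible attack chooses each $\delta_t$, with $\|\delta_t\|_p\le\epsilon$, as a possibly randomized function of $\xi_1,\dots,\xi_t$. Set
$$\mathrm{OPT}=\sup_{\text{admissible}}\mathbb E\,\ell(\xi,\delta),\qquad B=\mathbb E\max_{\|\delta_t\|_p\le\epsilon\ \forall t}\ell(\xi,\delta).$$

Thus $\mathrm{OPT}$ is the damage done by the strongest enemy. The clairvoyant value $B$ serves only to scale an error term.

**Assumption 2 (Quadratic Loss).** For some measurable $z$ and $J$,
$$\ell(\xi,\delta)=|z(\xi)+J(\xi)\delta|^2,$$
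and $\ell\le1$ within the budget.

Here $|\cdot|$ is the Euclidean norm. Both $z$ and $J$ may depend on the entire future. Put $n=Hd+1$ and $x=(1,\delta/\epsilon)\in\mathbb R^n$. Then $\ell=x^\top M(\xi)x$ for a matrix $M(\xi)\succeq0$. The constant coordinate has index $0$, and the coordinates of $\delta_t$ form *block* $t$.

**Access and Cost.** A simulator samples $\xi_{t+1}$ given any prefix $\xi_1,\dots,\xi_t$ already observed or generated. It also returns $M(\xi)$ for a complete path. We count simulator calls and operations on real numbers, allowing elementary functions, spectral decompositions and Gaussian draws.

## 3 Understanding the Strongest Adversary via Gram Matrices

**Vectors Can Be Rounded Online.** We use the following classical rounding (Rietz, 1974; Nesterov, 1998).

**Lemma 3 (Rounding).** *Let $V$ have rows $v_0,\dots,v_{n-1}\in\mathbb R^n$ with $|v_0|=1$. For a standard Gaussian $\gamma\in\mathbb R^n$, put*
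$$x_i=|v_i|\,\mathrm{sign}\langle\gamma,v_i\rangle\,\mathrm{sign}\langle\gamma,v_0\rangle. \tag{1}$$
*Then $x_0=1$ and $x_i^2=|v_i|^2$ almost surely, and $\mathbb E\,xx^\top\succeq\frac2\pi VV^\top$.*

Rule (1) needs no future vectors. The difficulty is to choose each $v_i$ on time.

**Reduction to Coin Flips.** Appendix D.3 reduces the general problem to instances of the following form.

**Definition 4 (Coin Instance).** The randomness is a sequence $\omega$ of $T=(H+1)b$ fair signs, and $M(\omega)$ can be queried at any $\omega$. Index $0$ has birth time $\tau_0=0$, and indices in block $t$ have birth time $\tau_i=tb$. An admissible $x_i$ may use only the first $\tau_i$ coins.

For the rest of this section we fix a coin instance and a tolerance $\zeta\in(0,\frac12]$. Write $\mathbb E_s$ for expectation given the first $s$ coins, and $A_s=\{i:\tau_i\le s\}$. Set
$$\mu=\zeta/n,\qquad \Lambda=1+\log(3/\mu),\qquad \beta=B+\zeta.$$
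Let $\mathcal Y$ be the set of vectors $y\ge0$ with $y_0\le1$ whose restriction to each block has $\ell_{p/2}$ norm at most $1$. Define the convex set
$$\mathcal X=\{X\succeq\mu\,\mathrm{Id}:\ X_{00}=1,\ \operatorname{diag}X\in\mathcal Y\}.$$

A *relaxed attack* is any map $X:\{\pm1\}^T\to\mathcal X$. It stands in for $xx^\top$. It is *causal* if, for each $s$, its submatrix $X_{A_s,A_s}$ depends only on the first $s$ coins.

**Charging for Look-Ahead.** We first measure how much each coordinate matters.

**Lemma 5 (Weights).** *From $M(\omega)$ one can compute, deterministically and in time polynomial in $n/\zeta$, a diagonal matrix $D(\omega)\succeq M(\omega)$ with diagonal entries in $[\mu,3]$, such that $\mathbb E\langle D,X\rangle\le2\beta$ for every relaxed attack $X$.*

Since $D$ depends on the future, we use running maxima of its forecasts. Let $w_s$ be the diagonal matrix on $A_s$ with entries
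$$w_s(i)=\max_{\tau_i\le r\le s}\mathbb E_rD_{ii},\qquad\text{and set}\qquad \Gamma_sX=w_s^{1/2}X_{A_s,A_s}w_s^{1/2}.$$
For positive definite matrices, define
$$S(Z)=\operatorname{tr}(Z\log Z-Z),\qquad S(Z\|Z')=\operatorname{tr}(Z\log Z-Z\log Z'-Z+Z').$$

**Definition 6 (Leak).** The leak of a relaxed attack is
$$\mathcal I(X)=\sum_{s=0}^{T-1}\mathbb E\,S\big(\Gamma_s\mathbb E_{s+1}X\,\big\|\,\Gamma_s\mathbb E_sX\big).$$

Term $s$ measures how much coin $s+1$ changes correlations that should already have been fixed. Causal attacks have zero leak. The leak is a matrix analogue of directed information (Massey, 1990).

Although the leak has $T$ terms, its curvature is bounded by that of a single entropy. Gradients below refer to the inner product $\mathbb E\langle\cdot,\cdot\rangle$.

**Theorem 7 (The Leak Is Smooth).** *The function $\mathcal I$ is convex, with gradient*
$$\nabla\mathcal I(Y)=\sum_{s<T}\Gamma_s^*\big(\log\Gamma_s\mathbb E_{s+1}Y-\log\Gamma_s\mathbb E_sY\big),$$
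*where $\Gamma_s^*$ is the adjoint of $\Gamma_s$. For all relaxed attacks $X$ and $Y$,*
$$\mathcal I(X)-\mathcal I(Y)-\mathbb E\langle\nabla\mathcal I(Y),X-Y\rangle\ \le\ R(X\|Y):=\mathbb E\,S(\Gamma_TX\|\Gamma_TY).$$

Replacing each entry of $X$ by its conditional mean at the time it must be fixed can destroy positive semidefiniteness. The next theorem removes the look-ahead by working with vectors instead.

**Theorem 8 (The Leak Can Be Removed).** *For every relaxed attack $X$ there are vectors $v_i\in\mathbb R^n$, with $v_i$ determined by the first $\tau_i$ coins and $|v_i|^2=\mathbb E_{\tau_i}X_{ii}$, such that for all $\eta\in(0,1)$,*
$$\mathbb E\langle M,VV^\top\rangle\ \ge\ (1-\eta)\,\mathbb E\langle M,X\rangle-\frac{14\Lambda}{\eta}\,\mathcal I(X).$$
*The construction is online. Processing coin $s+1$ takes polynomial time, given $w_s$ and the two possible values of $\mathbb E_{s+1}X$.*

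The lemmas are proved in Appendix A, and the theorems in Appendices B and C.

## 4 GA-AD: An Evasion Attack with the Optimal Constant

Theorem 8 tells the director what price to put on information. With $\lambda=14\Lambda/\eta$, it maximizes the concave function
$$G(X)=\mathbb E\langle M,X\rangle-\lambda\,\mathcal I(X)$$
over all relaxed attacks. Theorem 7 suggests the mirror ascent step
$$(\mathcal TY)(\omega)=\operatorname*{argmax}_{X\in\mathcal X}\ \big\langle M(\omega)-\lambda\nabla\mathcal I(Y)(\omega),X\big\rangle-\lambda S\big(\Gamma_TX\,\|\,\Gamma_TY(\omega)\big). \tag{2}$$
At a given $\omega$, this is a convex program in one $n\times n$ matrix. Its data are $M(\omega)$ and conditional expectations along $\omega$, which can be estimated by sampling.

**Algorithm 1: GA-AD**

1. Set $K=\lceil4\lambda\Lambda^2/\eta\rceil$ and $Y_0=X^\circ:=\operatorname{diag}(1,\frac1n,\dots,\frac1n)$.
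2. Define $Y_{k+1}\approx\mathcal TY_k$ and $X=\frac1K\sum_{k=1}^KY_k$. Evaluate these maps only on demand, by recursive sampling (Appendix D.1).
3. Draw the Gaussian vector $\gamma$.
4. At each step $t=1,\dots,H$:
   - Observe $\xi_t$ and convert it into $b$ coins (Appendix D.3).
   - The *director* advances the construction of Theorem 8 through these coins, using estimates of $X$ (Appendix D.2). It outputs the vectors of block $t$.
   - The *actor* applies (1) to these vectors and multiplies by $\epsilon$ to obtain $\delta_t$.

**Theorem 9 (Guarantee of GA-AD).** *In the model of Section 2, suppose Assumption 2 holds. Let $\eta,\zeta\in(0,\frac12]$. Then GA-AD, run with parameters $(\eta/3,\zeta/7)$, is admissible, and its expected loss satisfies*
$$\mathrm{ALG}\ \ge\ \frac2\pi\,\mathrm{OPT}-\eta B-\zeta,\qquad\text{where } B\le1.$$
*Its cost per episode is*
$$\exp\!\Big(O\big(\eta^{-2}\log^4\tfrac{n}{\eta\zeta}\big)\Big).$$

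The proof is in Appendix D.

**Certifying Robustness.** The value $\mathrm{ALG}$ can be estimated from simulated episodes, and
$$\mathrm{ALG}\le\mathrm{OPT}\le\tfrac\pi2(\mathrm{ALG}+\eta+\zeta).$$
The upper bound covers every admissible attacker, whatever its computing power.

**Optimality of the Constant.** The matching lower bound follows directly from a theorem of Briët, Regev and Saket (2017); see Appendix E.

**Theorem 10.** *Fix $c>0$ and $p\in[2,\infty]$. Unless NP has bounded-error randomized quasi-polynomial algorithms, no quasi-polynomial attack achieves $\mathrm{ALG}\ge(\frac2\pi+c)\mathrm{OPT}$ on all instances satisfying Assumption 2. This holds even for deterministic linear environments with a memoryless linear victim, a scalar action, and $B=\mathrm{OPT}\ge1/H$.*

Taking $\eta=c/4$ and $\zeta=c/(4H)$ shows that $2/\pi$ cannot be raised in Theorem 9. The theorem also shows that a small action space does not by itself make the director's problem easy.

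**Some Structure Is Necessary.** Take $d=\epsilon=1$ and the convex loss $(2\langle u,\delta\rangle/H-1)_+^2$, where $u$ is a hidden uniform sign vector. For each $u$ the optimum is $1$. By Hoeffding's inequality, the loss vanishes near any fixed admissible $\delta$ except with probability $e^{-H/8}$. An attacker making $Q$ value or derivative queries within the budget therefore has expected loss at most $(Q+1)e^{-H/8}$.

## 5 Related Work

**Evasion Attacks in RL.** Heuristic attacks optimize one step at a time (Huang et al., 2017; Pattanaik et al., 2018). Learned attacks have optimal formulations but no guarantee on the adversary actually found (Zhang et al., 2021; Sun et al., 2022). McMahan et al. (2024) compute optimal attacks in time polynomial in the number of states. We take the benchmark and the director–actor division from Sun et al.

**Attacks on Linear Systems.** Lipp and Boyd (2016) give heuristics and semidefinite upper bounds for deterministic antagonistic control. Lee et al. (2022) solve the linear-quadratic problem under an average power constraint, rather than a hard constraint at each step. Ghai et al. (2021) obtain regret bounds against a restricted class of disturbance generators. When there is no randomness, our problem is the semidefinite Grothendieck problem, for which the ratio $2/\pi$ is due to Nesterov (1998). To our knowledge, no constant ratio against the optimal adaptive attack was known in our stochastic model at a cost subexponential in $H$, even with a small additive error.

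**Multistage Stochastic Optimization.** Cetin, Chen and Goldberg (2025) and Zhang and Jaillet (2025) run first-order methods on scenario trees by evaluating iterates recursively on demand. We borrow this idea. Their horizon-efficient bounds concern, respectively, packing programs with sparse columns and convex costs that couple consecutive stages. They do not cover a semidefinite constraint across all stages. Penalizing look-ahead is also an established idea (Rockafellar and Wets, 1991; Brown et al., 2010). What we add is the particular penalty, together with Theorems 7 and 8.

**Other Tools.** Our analysis of step (2) uses relative smoothness (Bauschke et al., 2017; Lu et al., 2018). Deriving relative smoothness from data processing is familiar from quantum Blahut–Arimoto algorithms (Ramakrishnan et al., 2021; He et al., 2024). Lemma 14 uses the Bellman-function method for weighted martingale inequalities.

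## 6 Applications

**Linear Systems at Every Radius.** Suppose the dynamics and observations are affine, the victim is affine in the observations it has received, and the loss is a sum of squares of affine functions of states and actions. All coefficients may be functions of $\xi$. By induction, every state and action is affine in $\delta$. Assumption 2 therefore holds after rescaling whenever the loss is bounded. This covers linear filters, frame stacks and linear recurrent controllers.

When the system matrices are known in advance and only the additive noise is random, $J$ is known in advance too. The error $\eta B$ then becomes relative.

**Corollary 11.** *Under the assumptions of Theorem 9, if $J$ is determined by $\xi_1$, then $\mathrm{ALG}\ge(\frac2\pi-2\eta)\mathrm{OPT}-\zeta$.*

**Smooth Systems at Small Radius.** Now allow nonlinear dynamics and a smooth recurrent network as the victim. We require zero unattacked loss. One example is the squared deviation from the clean trajectory. Another is $\sum_t(V_t^*(s_t)-Q_t^*(s_t,a_t))$ for an optimal victim, whose expectation is the lost return.

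**Corollary 12.** *Replace Assumption 2 by the following conditions, for every $\xi$.*

- *The function $\ell(\xi,\cdot)$ is nonnegative, is twice differentiable at $0$, and vanishes there.*
- *Its second-order Taylor polynomial $\ell_2$ satisfies $\ell_2\le c_2\epsilon^2$ and $|\ell-\ell_2|\le c_3\epsilon^3$ within the budget.*
- *The simulator returns the Hessian at $0$.*

*Then for $\eta\in(0,\frac12]$, an admissible attack of cost $\exp(O(\eta^{-2}\log^4(n/\eta)))$ achieves*
$$\mathrm{ALG}\ge\tfrac2\pi\mathrm{OPT}-2\eta c_2\epsilon^2-2c_3\epsilon^3 .$$

**Simpler Attacks Have No Constant Ratio.** Call an attack *myopic* if it chooses $\delta_t$ to maximize the expected loss as though no later perturbation will occur. This is the exact version of attacking the victim's Q-function. Call an attack *open-loop* if it ignores $\xi$.

**Proposition 13.** *For every even $H$ there is an instance satisfying Assumption 2 with $\mathrm{OPT}\ge H/(H+4)$, on which every myopic or open-loop attack has expected loss at most $4/(H+4)$.*

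These three statements are proved in Appendix E.

## 7 Conclusion

For bounded quadratic losses with exogenous, observed and simulable randomness, the strongest adaptive enemy can be approximated in quasi-polynomial time with the same optimal constant as a static one, up to an additive error. The result is theoretical, and its exponent is too large for direct use. We leave open whether polynomial time suffices, and whether $\eta B$ can be replaced by $\eta\,\mathrm{OPT}$ when $J$ depends on the future.

# Appendix

## A Rounding and Weights

**Proof of Lemma 3.** The first two claims are immediate. Zero vectors can be ignored. Let $\rho$ be the Gram matrix of the unit vectors $v_i/|v_i|$. The Gaussian sign identity gives
$$\mathbb E\,x_ix_j=\tfrac2\pi|v_i||v_j|\arcsin\rho_{ij}.$$
The power series of $\arcsin u-u$ has nonnegative coefficients, and entrywise powers of $\rho$ are positive semidefinite. Hence $(\arcsin\rho_{ij})_{ij}\succeq\rho$. ∎

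**Proof of Lemma 5.** For diagonal $D$, put $\phi(D)=\max_{y\in\mathcal Y}\sum_iD_{ii}y_i$. Semidefinite duality for each fixed $y$, followed by the minimax theorem, gives
$$\min_{D\succeq M}\phi(D)=\max\{\langle M,X\rangle:X\succeq0,\ \operatorname{diag}X\in\mathcal Y\}.$$
On the right we may raise $X_{00}$ to $1$. Lemma 3 then rounds $X$ to a perturbation within the budget, so the common value is at most $\frac\pi2\max_\delta\ell$.

Use the ellipsoid method to find a feasible $D$ within $\zeta$ of the minimum, and add $\mu\,\mathrm{Id}$. Since $\phi(\mu\,\mathrm{Id})\le\zeta$, the result satisfies
$$\mu\le D_{ii}\le\phi(D)\le2\big(\max_\delta\ell+\zeta\big)\le3.$$
Finally, $\langle D,X\rangle\le\phi(D)$ for every $X\in\mathcal X$. Take expectations. ∎

## B Proof of Theorem 7: The Leak Is Smooth

We use three facts about $S(\cdot\|\cdot)$, which is the Bregman divergence of $S(\cdot)$.

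**(S1)** It is jointly convex (Lindblad, 1974).

**(S2)** $S(Z\|Z')\ge\|Z^{1/2}-Z'^{1/2}\|_F^2$. Expanding both sides in the two eigenbases reduces this to $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. That inequality follows from $\log u\le u-1$ at $u=\sqrt{a'/a}$.

**(S3)** If $C$ has full row rank and $\|C\|\le1$, then $S(CZC^\top\|CZ'C^\top)\le S(Z\|Z')$. Indeed, relative entropy does not increase under completely positive trace-preserving maps (Lindblad, 1975). Apply this to $Z\mapsto CZC^\top\oplus C'ZC'^\top$, where $C'$ has full row rank and $C'^\top C'=\mathrm{Id}-C^\top C$. Then discard the nonnegative divergence of the second block.

Convexity of $\mathcal I$ follows from (S1). Both $\Gamma_s$ and $\mathbb E_sX$ are determined by the first $s$ coins, so the linear part of each Bregman divergence in Definition 6 has mean zero. Hence
$$\mathcal I(X)=\sum_{s<T}\mathbb E\big[S(\Gamma_s\mathbb E_{s+1}X)-S(\Gamma_s\mathbb E_sX)\big].$$
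Since $\nabla S=\log$ and conditional expectation is self-adjoint, differentiation gives the stated gradient. The same formula shows that the Bregman divergence of $\mathcal I$ equals
$$\sum_{s<T}\mathbb E\big[S(\Gamma_s\mathbb E_{s+1}X\|\Gamma_s\mathbb E_{s+1}Y)-S(\Gamma_s\mathbb E_sX\|\Gamma_s\mathbb E_sY)\big]. \tag{3}$$

Let $\Pi$ restrict coordinates from $A_{s+1}$ to $A_s$, and let $C=w_s^{1/2}\Pi w_{s+1}^{-1/2}$. Weights never decrease, so $\|C\|\le1$. Moreover $\Gamma_sZ=C(\Gamma_{s+1}Z)C^\top$ for every $Z$.

By (S3), replacing $\Gamma_s$ with $\Gamma_{s+1}$ in the first term of each summand can only increase (3). The sum then telescopes to $R(X\|Y)$ minus a nonnegative term. ∎

## C Proof of Theorem 8: The Leak Can Be Removed

We build a matrix $U$ whose Gram matrix dominates $X$, and whose rows are martingales after their birth times. The director commits to each row at its birth. The leak bounds how far the rows move afterwards.

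The final weight $D_{ii}$ can be correlated with this movement, so we need a weighted inequality.

**Lemma 14.** *Let $f_s=\mathbb E_sf$, where $f$ takes values in $[\mu,3]$. Let $e_\tau=0$ and $e_{s+1}=e_s+\omega_{s+1}g_s$ for $s\ge\tau$, where the vector $g_s$ is determined by the first $s$ coins. Then*
$$\mathbb E\,f|e_T|^2\le14\Lambda\sum_{\tau\le s<T}\mathbb E\,f_s|g_s|^2.$$

*Proof.* Let $\alpha=1/\Lambda\le\frac12$. Given the first $s$ coins, write $f_{s+1}=f_s(1+\omega_{s+1}\sigma)$ with $|\sigma|<1$. Put
$$c_\pm=\tfrac12\big[(1+\sigma)^{1-\alpha}\pm(1-\sigma)^{1-\alpha}\big].$$
All nonconstant terms in the binomial series for $c_+$ are nonpositive, so $c_+\le1-\alpha(1-\alpha)\sigma^2/2\le1-\alpha\sigma^2/4$. Also $|c_-|\le|\sigma|$. Therefore
$$\begin{aligned}
\mathbb E_s\big[f_{s+1}^{1-\alpha}|e_{s+1}|^2\big]
&=f_s^{1-\alpha}\big[c_+(|e_s|^2+|g_s|^2)+2c_-\langle e_s,g_s\rangle\big]\\
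&\le f_s^{1-\alpha}\big[|e_s|^2+(1+4/\alpha)|g_s|^2\big],
\end{aligned}$$
where we used $2|\sigma||e_s||g_s|\le\alpha\sigma^2|e_s|^2/4+4|g_s|^2/\alpha$.

Take expectations and sum over $s$. Replacing the exponent $1-\alpha$ by $1$ on both sides costs a factor of at most $(3/\mu)^\alpha\le\exp(1)$. Finally, $\exp(1)(1+4\Lambda)\le14\Lambda$. ∎

**Construction.** We maintain a matrix $U_s$, with rows indexed by $A_s$ and with $n$ columns. It is determined by the first $s$ coins and satisfies
$$U_sU_s^\top\succeq(\mathbb E_sX)_{A_s,A_s}. \tag{4}$$
Initially $A_0=\{0\}$, and $U_0=v_0$ is any unit row vector.

Given the first $s$ coins, let $Z_\pm$ be the value of $(\mathbb E_{s+1}X)_{A_s,A_s}$ when $\omega_{s+1}=\pm1$. Define
$$\Sigma_\pm=(w_s^{1/2}Z_\pm w_s^{1/2})^{1/2},\qquad m=\tfrac12w_s^{-1/2}(\Sigma_++\Sigma_-),\qquad h=\tfrac12w_s^{-1/2}(\Sigma_+-\Sigma_-).$$
Then $Z_\pm=(m\pm h)(m\pm h)^\top$. Their average is the right side of (4), which is therefore $mm^\top+hh^\top$. In particular $mm^\top\preceq U_sU_s^\top$.

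It follows that $C=U_s^\top(U_sU_s^\top)^{-1}m$ satisfies $U_sC=m$ and $\|C\|\le1$. When the coin arrives, set
$$U'=U_s+\omega_{s+1}hC^\top .$$
Using (4),
$$U'U'^\top=U_sU_s^\top+\omega_{s+1}(mh^\top+hm^\top)+hC^\top Ch^\top\ \succeq\ Z_{\omega_{s+1}}.$$

Now consider the matrix
$$\Theta=(\mathbb E_{s+1}X)_{A_{s+1},A_{s+1}}+\big((U'U'^\top-Z_{\omega_{s+1}})\oplus0\big).$$
It is positive semidefinite, has order at most $n$, and has leading block $U'U'^\top$. Factor it as a Gram matrix of vectors in $\mathbb R^n$. The leading vectors have the same inner products as the rows of $U'$, so an orthogonal transformation makes them equal to those rows. Call the result $U_{s+1}$. It satisfies (4).

For each $i$ with $\tau_i=s+1$, let $v_i$ be the new row $i$. Then $|v_i|^2=\Theta_{ii}=\mathbb E_{\tau_i}X_{ii}$, as required.

**Movement of the Rows.** At coin $s+1$, an existing row $i$ moves by $\omega_{s+1}g_s(i)$, where $g_s(i)$ is row $i$ of $hC^\top$. Put $\Sigma=(\Gamma_s\mathbb E_sX)^{1/2}$. Then
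$$\begin{aligned}
\sum_{i\in A_s}w_s(i)|g_s(i)|^2
&\le\|w_s^{1/2}h\|_F^2=\tfrac14\|\Sigma_+-\Sigma_-\|_F^2\\
&\le\tfrac12\|\Sigma_+-\Sigma\|_F^2+\tfrac12\|\Sigma_--\Sigma\|_F^2\\
&\le\mathbb E_s\,S(\Gamma_s\mathbb E_{s+1}X\|\Gamma_s\mathbb E_sX).
\end{aligned} \tag{5}$$
The last step is (S2).

Apply Lemma 14 to each row, with $f=D_{ii}$ and $\tau=\tau_i$. Since $\mathbb E_sD_{ii}\le w_s(i)$ and $M\preceq D$, we obtain
$$\|U_T-V\|_M^2\le14\Lambda\,\mathcal I(X),\qquad\text{where }\|U\|_M^2:=\mathbb E\operatorname{tr}(U^\top MU).$$
This seminorm comes from a positive semidefinite bilinear form. Young's inequality therefore gives
$$\|V\|_M^2\ge(1-\eta)\|U_T\|_M^2-\eta^{-1}\|U_T-V\|_M^2 .$$
By (4) at $s=T$, we have $\|U_T\|_M^2\ge\mathbb E\langle M,X\rangle$. This proves the theorem. ∎

## D Proof of Theorem 9: Guarantee of GA-AD

We analyze the algorithm with parameters $(\eta,\zeta)$ and rescale them at the end. Sections D.1 and D.2 concern a coin instance. Put $P=nT/(\eta\zeta)$. "Polynomial" means $P^{O(1)}$ with an absolute exponent. Matrix norms in this appendix are Frobenius norms.

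Two observations control numerical errors.

**(N1)** If $Y\in\mathcal X$ and the weights lie in $[\mu,3]$, then the spectrum of $\Gamma_sY$ lies in $[\mu^2,3n]$. On such matrices, $S$, the logarithm and the square root have polynomial Lipschitz constants, and $S$ is $1/(3n)$-strongly convex. Also $\|M\|\le3n$. Hence $G$ and $R(Z\|\cdot)$ are polynomially Lipschitz in the norm $\mathbb E\|\cdot\|$.

**(N2)** Adding to $X^\circ$ a symmetric matrix with zero $(0,0)$ entry and norm at most $1/(2n^2)$ gives an element of $\mathcal X$. Indeed, the least eigenvalue remains at least $1/(2n)\ge\mu$, and the diagonal entries of each block still sum to at most $1$.

### D.1 Optimizing the Penalized Objective

A *sampler* for a relaxed attack $Y$ is a randomized procedure that, on input $\omega$, returns an element of $\mathcal X$ with mean $Y(\omega)$.

**Lemma 15.** *Given a sampler for $Y$ and an inverse-polynomial $\rho$, there is a sampler for a relaxed attack $Y'$ with $\max_\omega\|Y'(\omega)-\mathcal TY(\omega)\|\le\rho$. It uses polynomially many calls to the given sampler, queries to $M$, and other operations. The polynomial does not depend on $Y$.*

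*Proof.* The data of (2) are $M(\omega)$ and the matrices $\mathbb E_sY$ and $\mathbb E_sD$ at $\omega$, for $0\le s\le T$. Estimate the conditional expectations by averaging over independent completions of the first $s$ coins. The estimates of $\mathbb E_sY$ lie in $\mathcal X$, and the resulting weights lie in $[\mu,3]$.

By (N1), the objective of (2) is strongly concave with modulus at least $\lambda\mu^2/(3n)$, and its gradient is polynomially Lipschitz in the data. The feasible set is fixed, so the maximizer is polynomially Lipschitz in the data as well.

By Hoeffding's inequality, polynomially many samples give data of any prescribed inverse-polynomial accuracy, except with probability $\rho/(4n)$. By (N2), the ellipsoid method solves the estimated program to inverse-polynomial accuracy and returns a point of $\mathcal X$. The output is thus within $\rho/2$ of $\mathcal TY(\omega)$ outside the failure event.

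Define $Y'(\omega)$ to be the mean of the output. Since $\mathcal X$ has diameter at most $2n$, the claim follows. ∎

**Lemma 16.** *There is a relaxed attack $X$ with $G(X)\ge\mathrm{OPT}-\eta\beta-2\zeta$ that has a sampler of cost $P^{O(K)}$.*

*Proof.* Let $Y$ and $Z$ be relaxed attacks. Put $Y^+=\mathcal TY$ and $F=M-\lambda\nabla\mathcal I(Y)$. The optimality condition for (2), combined with the three-point identity for Bregman divergences, gives
$$\mathbb E\langle F,Y^+\rangle-\lambda R(Y^+\|Y)\ \ge\ \mathbb E\langle F,Z\rangle-\lambda R(Z\|Y)+\lambda R(Z\|Y^+).$$
Theorem 7 gives both
$$G(Y^+)\ge G(Y)+\mathbb E\langle F,Y^+-Y\rangle-\lambda R(Y^+\|Y)$$
and $G(Z)\le G(Y)+\mathbb E\langle F,Z-Y\rangle$. Combining the three inequalities,
$$G(Y^+)\ge G(Z)-\lambda\big[R(Z\|Y)-R(Z\|Y^+)\big]. \tag{6}$$

Obtain $Y_{k+1}$ from $Y_k$ by Lemma 15. By (N1), we can choose $\rho$ so that (6) holds with $(Y_k,Y_{k+1})$ in place of $(Y,Y^+)$, up to an additive error $\zeta$. Each step is compared with the exact step from the *actual* previous iterate, so errors are not amplified from one level to the next.

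Average over $k$ and use the concavity of $G$. For $X=\frac1K\sum_{k=1}^KY_k$, this gives
$$G(X)\ge G(Z)-\frac{\lambda}{K}R(Z\|X^\circ)-\zeta. \tag{7}$$

Let $x^*$ be an optimal deterministic admissible attack, and choose
$$Z=(1-\zeta)x^*x^{*\top}+\zeta X^\circ.$$
This is a causal relaxed attack. Hence $\mathcal I(Z)=0$ and $G(Z)\ge\mathrm{OPT}-\zeta$.

It remains to bound $R(Z\|X^\circ)$. We have $Z\preceq n\,\mathrm{Id}\preceq n^2X^\circ$. Operator monotonicity of the logarithm gives
$$R(Z\|X^\circ)\le2\log n\cdot\mathbb E\operatorname{tr}\Gamma_TZ+\mathbb E\operatorname{tr}\Gamma_TX^\circ.$$
Write $f=\mathbb E_{\tau_i}D_{ii}$. The maximal inequality for nonnegative martingales yields
$$\mathbb E_{\tau_i}w_T(i)\le f+\int_f^3\frac fu\,du\le\Lambda f.$$
Since $Z_{ii}$ is determined at time $\tau_i$, Lemma 5 now gives
$$\mathbb E\operatorname{tr}\Gamma_TZ\le\Lambda\,\mathbb E\langle D,Z\rangle\le2\Lambda\beta.$$
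The same holds for $X^\circ$. Therefore $R(Z\|X^\circ)\le4\Lambda^2\beta$, and (7) proves the bound on $G(X)$.

To sample $X$, choose $k$ uniformly and sample $Y_k$. The recursion has depth at most $K$ and polynomial branching. ∎

### D.2 Running the Director Online

Theorem 8 uses exact conditional expectations. We obtain them by assembling our estimates into an exact martingale.

**Lemma 17.** *Given a sampler for $X$ and an inverse-polynomial $\rho\le1$, there is a relaxed attack $\widetilde X$, depending on a random seed, with $\mathbb E\|\widetilde X-X\|\le\rho$. Here the expectation includes the seed. From the seed and the first $s$ coins, both possible values of $\mathbb E_{s+1}\widetilde X$ can be computed exactly, using polynomially many sampler calls and operations.*

*Proof.* Put $\theta=\rho/(8n)$, $r=\theta/(2n^2)$ and $X'=(1-\theta)X+\theta X^\circ$. By (N2), every symmetric matrix that has $(0,0)$ entry $1$ and lies within distance $r$ of a value of $\mathbb E_sX'$ belongs to $\mathcal X$.

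Let $N_0\in\mathcal X$ be a sample average estimating $\mathbb EX'$. Before coin $s+1$, form a sample estimate $\Delta_s$ of half the difference between the values of $\mathbb E_{s+1}X'$ at $\omega_{s+1}=1$ and at $\omega_{s+1}=-1$. If either of $N_s\pm\Delta_s$ lies outside $\mathcal X$, replace $\Delta_s$ by zero. Set
$$N_{s+1}=N_s+\omega_{s+1}\Delta_s,\qquad\widetilde X=N_T.$$
For each fixed seed, $N_s$ is a martingale in $\mathcal X$. Thus $\mathbb E_s\widetilde X=N_s$ exactly.

Make each estimate accurate to $r/(T+1)$, except with probability $\theta/(T+1)$. If all estimates along the path succeed, induction shows that no replacement occurs and that $\|N_T-X'\|\le r$. Hence
$$\mathbb E\|\widetilde X-X\|\le r+2n\theta+2n\theta\le\rho. \qquad ∎$$

Apply Lemma 17 to the map $X$ of Lemma 16. By (N1), we can choose $\rho$ so that the mean of $G(\widetilde X)$ over seeds is at least $G(X)-\zeta$.

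Run the construction of Appendix C on $\widetilde X$, using sample estimates of the weights to compute $m$ and $h$. Include these samples in the seed. The identity $Z_\pm=(m\pm h)(m\pm h)^\top$ holds for any positive weights. Thus (4), the lengths $|v_i|$ and the martingale property of the rows remain exact.

Only the bound on $\|w_s^{1/2}h\|^2$ in (5) is affected. By (N1), this quantity is polynomially Lipschitz in the weights used to compute $h$. Polynomially many samples therefore limit the total additional expected loss to $\zeta$.

By Lemma 5, $\mathbb E\langle M,\widetilde X\rangle\le2\beta$. Theorem 8, averaged over seeds, now gives
$$\mathbb E\langle M,VV^\top\rangle\ge G(X)-2\eta\beta-2\zeta\ge\mathrm{OPT}-3\eta\beta-4\zeta\ge\mathrm{OPT}-3\eta B-6\zeta.$$

The actor's output is admissible. Indeed, within block $t$, the numbers $x_i^2=|v_i|^2$ are diagonal entries of $N_{tb}\in\mathcal X$. The matrix $V$ is independent of $\gamma$, so Lemma 3 and $M\succeq0$ give
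$$\mathrm{ALG}\ge\tfrac2\pi\mathrm{OPT}-3\eta B-6\zeta \tag{8}$$
on every coin instance. The total cost, including queries to $M$, is at most a number $Q=P^{O(K)}$.

### D.3 From Coin Flips to an Arbitrary Simulator

Consider a random tree of depth $H+1$, as in sparse sampling. Each node has $2^b$ children, whose labels are independent draws of the next $\xi_t$ given the labels above them. Each group of $b$ coins selects a child. A fixed tree thus defines a coin instance, with values $\mathrm{OPT}_{\rm tree}$ and $B_{\rm tree}$.

A uniform path in the random tree has the law of $\xi$. Every admissible attack for the original problem also defines an admissible attack on each tree. Therefore
$$\mathbb E\,\mathrm{OPT}_{\rm tree}\ge\mathrm{OPT},\qquad\mathbb E\,B_{\rm tree}=B.$$
Averaging over trees shows that (8) holds, with the original $\mathrm{OPT}$ and $B$, for the ideal experiment that runs our algorithm on this random tree.

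To attack a real episode, generate the labels of the tree only when queries need them. When the real $\xi_t$ arrives, draw the next $b$ coins. They select a child of the current node.

- If that child has no label yet, label it $\xi_t$, and then feed the $b$ coins to the algorithm.
- Otherwise, play zero for the rest of the episode.

In the analysis, treat $\xi_{H+1}$ in the same way.

By exogeneity, the real $\xi_t$ has the same conditional law as a fresh label, given everything generated so far. The real and ideal experiments can therefore be coupled to agree until a selected child is found to be labelled already.

Each query labels at most one child of the current node, and the new coins are independent of earlier queries. The coupling thus fails with probability at most $(H+1)Q2^{-b}$.

Let $L=\log(n/(\eta\zeta))$. The depth $K=O(L^3/\eta^2)$ does not depend on $b$. For $b=\lceil c_0L^4/\eta^2\rceil$ with $c_0\ge1$, we have
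$$\log Q=O\big(K(L+\log c_0)\big).$$
A sufficiently large absolute constant $c_0$ therefore makes the failure probability at most $\zeta$.

Since $0\le\ell\le1$, the real attack achieves at least $\frac2\pi\mathrm{OPT}-3\eta B-7\zeta$, at cost $\exp(O(L^4/\eta^2))$. Replacing $(\eta,\zeta)$ by $(\eta/3,\zeta/7)$ proves Theorem 9. ∎

## E Hardness and Applications

**Proof of Theorem 10.** Briët, Regev and Saket (2017, Theorem 1.3) prove the following. For every constant $c'>0$, it is NP-hard to approximate
$$\max_{u\in\{\pm1\}^H}u^\top Wu,\qquad W\succeq0,$$
within a factor greater than $2/\pi+c'$. They state the result for the square root of this quantity.

Given $W\ne0$, take the state $(y,r)\in\mathbb R\times\mathbb R^H$, initially zero. The coordinate $y$ stays zero, and the victim's action is its observed value of $y$. The register $r$ stores the actions by a linear shift. The loss is the terminal quantity $r^\top Wr/(H\operatorname{tr}W)$.

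With $\epsilon=1$, the attacker can produce exactly the vectors $r\in[-1,1]^H$. The loss is at most $1$. By convexity, it is maximized at a sign vector. Uniform signs give expected loss $1/H$, so $B=\mathrm{OPT}\ge1/H$.

No run exceeds $\mathrm{OPT}$. An attack with mean at least $(2/\pi+c)\mathrm{OPT}$ therefore exceeds $(2/\pi+c/2)\mathrm{OPT}$ with probability at least $c/2$. The best of $O(1/c)$ runs then solves the NP-hard approximation problem with bounded error. ∎

**Proof of Corollary 11.** Let $\delta^\circ$ maximize $|J\delta|$ within the budget. Playing $\pm\delta^\circ$ with a fair sign is admissible, so
$$\mathrm{OPT}\ge\mathbb E|z|^2+\mathbb E|J\delta^\circ|^2.$$
On the other hand, $\max_\delta\ell\le2|z|^2+2|J\delta^\circ|^2$. Hence $B\le2\,\mathrm{OPT}$, and Theorem 9 applies. ∎

**Proof of Corollary 12.** Since $0$ minimizes $\ell(\xi,\cdot)$, the gradient vanishes there and the Hessian is positive semidefinite. Thus $\ell_2/(c_2\epsilon^2)$ satisfies Assumption 2. Apply Theorem 9 to it with $\zeta=\eta$. Replacing $\ell_2$ by $\ell$ changes both the attack's value and the optimum by at most $c_3\epsilon^3$. ∎

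**Proof of Proposition 13.** Take $d=\epsilon=1$, and let the $\xi_t$ be independent fair signs. Put $u_t=\xi_t\delta_t$ and
$$\ell=\frac{\big(\sum_tu_t\big)^2+2\sum_{k=1}^{H/2}(u_{2k}-u_{2k-1})^2}{H^2+4H}.$$
This satisfies Assumption 2. The attack $\delta_t=\xi_t$ achieves $H/(H+4)$.

For an open-loop attack, all cross terms have mean zero. The expected numerator is therefore at most $3H$.

For a myopic attack, suppose inductively that the running sum of the $u_t$ is zero before an odd step. The attack then maximizes $3u^2$ and chooses $u=\pm1$. At the next step it maximizes $(u+y)^2+2(y-u)^2$ over $|y|\le1$, and the unique maximizer is $y=-u$. The running sum returns to zero. The final numerator is $4H$, so the loss is $4/(H+4)$. ∎
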